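\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\nm}{n_{\max}}
\newcommand{\Fb}{\bar F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\title{The maximal length of an $M/G/1$ queue\\ with strategic abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal number of customers, $\nm$, in threshold equilibria of the observable $M/G/1$ queue with abandonments of Sherzer and Kerner. For service times with a density and an increasing mean residual life, we prove that $\nm$ is finite but obeys no bound of Naor's type. Let $\nu$ be the ratio of the reward to the cost of waiting one mean service time. For every $\nu>1$ and every arrival rate we construct such service times, with a fixed mean and uniformly bounded moments, for which $\nm$ is arbitrarily large in every threshold equilibrium. Under a bound on the variance, $\nm$ is at most logarithmic in the Gittins index of a new service. If the variance bound is large enough and the arrival rate may vary, this estimate is attained up to an additive constant. For $1<\nu<3/2$ and small arrival rates, the worst case jumps from at most $2$ to infinity when the permitted squared coefficient of variation crosses $(\nu+1)/(\nu-1)$.
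\end{abstract}

\section{Introduction}

A queue that rational customers can see limits its own length, and a service provider would like to know the limit. Naor~\cite{Naor} found it for the $M/M/1$ queue. Suppose that service is worth $V$, queueing costs $C$ per time unit and the mean service time is $\bar x$. Then the number of customers in the system never exceeds $\nu+1$, where $\nu=V/(C\bar x)$. With general service times the queue length also carries information on the age of the current service. Altman and Hassin~\cite{AH} used this to show that a longer queue can be more attractive than a shorter one, and Kerner~\cite{Kerner} derived the equilibrium joining probabilities. In these two studies customers cannot abandon. If the service time has an increasing mean residual life (IMRL), joining behind $n$ customers then costs at least $Cn\bar x$, so Naor's bound remains valid.

Rational abandonments were studied by Mandelbaum and Shimkin~\cite{MS} for an unobservable queue. There, a customer's patience is determined by comparing the hazard rate of his wait with the cost to reward ratio. Cripps and Thomas~\cite{CT} considered an observable discrete-time queue whose server may be out of order. In their equilibria the first in line experiments, and those behind him may simply copy his decision. Herding of this kind is one ingredient of our construction.

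The closest work is that of Sherzer and Kerner~\cite{SK}, whose model we use. They consider an observable $M/G/1$ queue with IMRL service and describe its equilibrium by two finite sequences of thresholds. One is for customers who have seen a service completion and the other is for those who have not. The lengths of the sequences are set by the maximal number of customers, $\nm$. Their formula for it (Proposition~4; we follow the arXiv version) implies $\nm\le\nu+1$ once more. However, it evaluates a place in the queue as if its holder had to stay until served, which leaves out the value of abandoning later (see Remark~\ref{rem:myopic}).

Here we ask what can be said about $\nm$ when customers optimize over their abandonment times. We show that it is finite in every threshold equilibrium, even without IMRL. This needs a new argument, since when the hazard rate is infinite at zero, a customer who sees a service begin is willing to wait in any position.

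Our main result is that finiteness cannot be improved to a bound in terms of the reward, the load and the moments. Take any $\nu>1$, any arrival rate, and any
\[
c^2>\max\Big\{2\nu-1,\ \frac{\nu+1}{\nu-1}\Big\}.
\]
We construct IMRL distributions with mean $\bar x$, squared coefficient of variation at most $c^2$ and uniformly bounded higher moments, for which $\nm$ is as large as we wish in every threshold equilibrium. These equilibria exist and are pure. Thus the freedom to leave the queue can make it arbitrarily longer.

We also find the bound that replaces Naor's. Let $\kappa$ be the Gittins index of a new service, in units of $1/\bar x$. For IMRL service with squared coefficient of variation at most $c^2$,
\[
\nm\le \log\kappa\Big/\log\frac{c^2+1}{c^2-1}+O(1),
\]
where the constant depends on $\nu$ and $c$. For $c^2$ as above, our examples attain this bound up to an additive constant if the arrival rate may vary, and they attain half of its leading term at any fixed arrival rate. Finally, for $1<\nu<3/2$ the critical value of $c^2$ is exact: below it, $\nm\le2$ at small arrival rates.

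Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} contains the finiteness proof, the construction and the bounds. Section~\ref{sec:concl} lists the limitations of the results.

\section{Model formulation}\label{sec:model}

\subsection{Model description}

Customers arrive at a single FCFS server in a Poisson stream of rate $\lambda$. Service times are iid copies of $X$, which has a finite mean, cdf $F$, density $f$ and hazard rate $h=f/\Fb$, where $\Fb=1-F$. We assume throughout that $\Fb(t)>0$ for all $t$, as IMRL implies. From his arrival on, a customer observes the time, his position, completions and abandonments, and he may leave whenever he likes. He pays $C$ per time unit in the queue and gains $V$ if he reaches the server.

We choose units so that $C=\bar x=1$, and hence $V=\nu$. Let
\[
I(t)=\int_0^t\Fb(x)\,dx,\qquad m(t)=\frac{1-I(t)}{\Fb(t)},\qquad
\kappa=\sup_{t>0}\frac{F(t)}{I(t)}\in[1,\infty].
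\]
IMRL means that $m$ is nondecreasing, and we assume it only where stated. The number $\kappa$ is the Gittins index at age zero (see~\cite{AAR}). It equals $h(0+)$ under a decreasing failure rate (DFR).

\subsection{Strategy profile}

A customer is in \emph{position} $n$ if $n$ customers, including the one in service, are ahead of him. As in~\cite{SK}, he is of type \textbf{i} if he has seen a completion, and of type \textbf{ii} otherwise. In a \emph{threshold profile} everyone joins an empty system, and waiting customers act as follows.
\begin{itemize}
\item A type \textbf{i} customer in position $n$ leaves when the service age reaches $T_n\in[0,\infty]$.
\item A type \textbf{ii} customer in position $n$ leaves $S_n\in[0,\infty]$ time units after his arrival. The value $S_n=0$ means balking.
\item When a customer abandons, so does everyone behind him.
\end{itemize}
These are the profiles of~\cite{SK}, except that we let each customer draw $S_n$ independently at random. By the third rule we may take $T_1\ge T_2\ge\cdots$. Put $P_n(t)=\mathbb P(S_n>t)$. Let $\nm$ be the least $n\ge1$ with $S_n=0$ almost surely, or $\infty$ if there is none.

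We consider stable profiles, in which the mean number of services in a busy period is finite. Let $d_n$ be the long-run fraction of services that begin with at least $n$ customers waiting. Thus $d_0=1>d_1$.

\subsection{Utility function}

Let $u_n$ be the value of position $n$ at the start of a service. Then
\begin{equation}\label{eq:u}
u_0=V,\qquad u_n=\max_{t\in[0,\infty]}\{u_{n-1}F(t)-I(t)\},
\end{equation}
and the optimal $T_n$ are the maximizers. Indeed, $u_n$ decreases strictly while it is positive. A wait beyond $T_{n-1}$ is not profitable with the prize $u_{n-2}$, so it is strictly unprofitable with the prize $u_{n-1}$. The maximizers therefore satisfy $T_n\le T_{n-1}$, and those ahead do not cut the wait short.

For type \textbf{ii} customers, take a service in steady state and let the queue evolve as if this service never ended. For $x>t$, let $k_n(x,t)$ be $\lambda$ times the probability that there are exactly $n$ customers in the system at age $x-t$, and that none of them abandons by age $x$. Put
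\[
A_n(t)=\int_t^\infty k_n(x,t)\Fb(x)\,dx,\qquad
B_n(t)=\int_t^\infty k_n(x,t)f(x)\,dx .
\]
So $A_n(t)$ is the mean number, per service, of arrivals who find $n$ customers, none of whom departs in the next $t$ time units. Similarly, $B_n(t)dt$ counts those for whom the first such departure is a completion in $(t,t+dt)$. Hence $A_n$ is nonincreasing, $B_n\le\lambda$, and
\begin{equation}\label{eq:BA}
\int_t^\infty B_n(s)\,ds\le A_n(t)\le\lambda .
\end{equation}
An arrival who finds $n$ customers and uses the threshold $s$ has expected utility $W_n(s)/A_n(0)$, where
\begin{equation}\label{eq:W}
W_n(s)=\int_0^s\big(u_{n-1}B_n(t)-A_n(t)\big)\,dt .
\end{equation}
A \emph{threshold equilibrium} is a stable threshold profile in which, for every $n$, $T_n$ attains the maximum in~\eqref{eq:u} and $S_n$ almost surely maximizes $W_n$. This only excludes profitable changes of thresholds. For the equilibria that we construct, we exclude all other deviations too.

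\begin{remark}\label{rem:myopic}
Proposition~2 of~\cite{SK} gives position $1$ at age $t$ the value $(V-m(t))^+$. This is in general too small. Suppose that $m(t)=V$, $m'(t)>0$ and $h$ is continuous at $t$. Since $m'=hm-1$, we get $Vh(t)>1$, so a short further wait has positive utility. The differential equation used there determines the value only up to a multiple of $1/\Fb$, and the stopping decision fixes this multiple. We therefore use the stopping problems~\eqref{eq:u} and~\eqref{eq:W}, which are of the kind studied in~\cite{MS}.
\end{remark}

\section{Results}\label{sec:results}

\subsection{Relations between consecutive positions}

Define
\[
a_n=P_nA_n,\qquad b_n=P_nB_n,\qquad Y_n(t)=\int_t^\infty b_n(s)\,ds,\qquad y_n=Y_n(0),
\]
with $a_0=b_0=0$ and $T_0=\infty$. Here $y_n$ is the fraction of services that end with a type \textbf{ii} customer in position $n$.

Consider a single waiting place that is vacant at time $0$, is fed by the arrival stream, and is held by each occupant for an independent copy of $S_n$. Let $e_n(x)$ be the probability that it is vacant at time $x$. Then $e^{-\lambda x}\le e_n(x)\le1$. Also, $e_n$ is $\lambda$-Lipschitz, because entries and exits each occur at rate at most $\lambda$. Put
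\[
q_n(x)=(d_{n-1}-d_n)e_n(x)+d_n\mathbf 1_{\{x\ge T_n\}}e_n(x-T_n)\le d_{n-1}.
\]

\begin{prop}
In a stable threshold profile, for $n\ge1$,
\begin{align}
A_n(t)&=\lambda\int_t^\infty a_{n-1}(s)e_n(s-t)\,ds+\lambda\int_t^\infty \mathbf 1_{\{x<T_{n-1}\}}q_n(x-t)\Fb(x)\,dx,\label{eq:A}\\
B_n(t)&=\lambda\int_t^\infty b_{n-1}(s)e_n(s-t)\,ds+\lambda\int_t^\infty \mathbf 1_{\{x<T_{n-1}\}}q_n(x-t)f(x)\,dx,\label{eq:B}\\
d_n&=y_{n+1}+d_{n+1}F(T_{n+1}).\label{eq:d}
\end{align}
In particular, $d_n\Fb(T_{n+1})\le y_{n+1}$.
\end{prop}
\begin{proof}
Split $k_n(x,t)$ according to the customer in position $n-1$. While he stays, position $n$ behaves as the single place above from the moment it is first vacant. Suppose that he is of type \textbf{ii} and has waited $s>t$ by age $x$. This has density $k_{n-1}(x,s)P_{n-1}(s)$, and position $n$ is then vacant at age $x-t$ with probability $e_n(s-t)$. Otherwise he has been there since the service began, and $x<T_{n-1}$. Position $n$ was then either vacant at age $0$ or held by a type \textbf{i} customer until $T_n$, which gives $q_n(x-t)$. Integrating over $x$ yields~\eqref{eq:A} and~\eqref{eq:B}.

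A service begins with at least $n$ waiting exactly when the previous one ended with position $n+1$ occupied, by a customer of either type. This is~\eqref{eq:d}.
\end{proof}

\begin{lem}\label{lem:IR}
In a threshold equilibrium, for $n\ge1$ and $t\ge0$,
\[
\int_t^\infty(s-t)b_n(s)\,ds\le\int_t^\infty a_n(s)\,ds\le u_{n-1}Y_n(t).
\]
If $n<\nm$, then $y_n>0$ and $u_{n-1}>0$.
\end{lem}
\begin{proof}
By~\eqref{eq:BA}, $Y_n\le a_n$, and integration gives the first inequality. On $\{S_n>t\}$ we have $W_n(S_n)\ge W_n(t)$, and taking expectations gives the second. By~\eqref{eq:A} and induction, $\int a_n>0$ for $n<\nm$. The last claim follows by taking $t=0$.
\end{proof}

\subsection{The maximal length is finite}

The idea is to compare two time scales. Apart from a term too small to reward waiting, $B_n$ varies by a bounded factor on an interval whose length shrinks only geometrically in $n$. The time that a customer can afford to wait shrinks faster.

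\begin{thm}\label{thm:finite}
For every $\lambda,V>0$ and every service distribution with a density, a finite mean and unbounded support, each threshold equilibrium has $\nm<\infty$.
\end{thm}
\begin{proof}
Suppose that $\nm=\infty$, so that all $u_n$, $y_n$ and $d_n$ are positive. The differences
\begin{equation}\label{eq:dec}
u_{n-1}-u_n=u_{n-1}\Fb(T_n)+I(T_n)
\end{equation}
tend to zero. Hence $T_n\to0$, and then $u_n\to0$. From now on $n$ is so large that $F(T_j)\le1/22$ and $\lambda u_{j-1}\le1/160$ for all $j\ge n$. Then $u_n\le u_{n-1}/22$ and $d_n\le2y_{n+1}$. By~\eqref{eq:B}, Lemma~\ref{lem:IR} and $e_{n+1}(x)\ge1-\lambda x$,
\begin{equation}\label{eq:sand}
\tfrac12\lambda Y_n(t)\le B_{n+1}(t)\le\lambda Y_n(t)+\lambda d_n .
\end{equation}
For $0<\ell\le1/(2\lambda)$, call position $n$ \emph{$\ell$-flat} if for some $\beta>0$
\[
B_n\ge\beta\ \text{ on }[0,\ell],\qquad B_n\le5\beta+\frac{A_n}{2u_{n-1}}\ \text{ on }[0,\infty).
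\]

\emph{Step 1. Position $n+1$ is $\ell$-flat provided that}
\begin{equation}\label{eq:hyp}
Y_n(t)\le2Y_n(\ell)+\frac{11}{2u_{n-1}}\int_t^\ell a_n(s)\,ds,\qquad 0\le t\le\ell.
\end{equation}
Take $\beta=\lambda Y_n(\ell)/2$. The lower bound follows from~\eqref{eq:sand}. By~\eqref{eq:A}, $A_{n+1}(t)\ge\frac\lambda2\int_t^\ell a_n$ for $t\le\ell$. So \eqref{eq:sand} and~\eqref{eq:hyp} give, on all of $[0,\infty)$,
\[
B_{n+1}\le4\beta+\lambda d_n+\frac{A_{n+1}}{2u_n}.
\]
Multiply by $P_{n+1}$ and integrate over $[0,4u_n]$. By Lemma~\ref{lem:IR} and Markov's inequality the left side gives at least $\frac34y_{n+1}$, and the last term gives at most $\frac12y_{n+1}$. Hence
\[
\lambda d_n\le2\lambda y_{n+1}\le32\lambda u_n(4\beta+\lambda d_n)\le\tfrac15(4\beta+\lambda d_n).
\]
Thus $0<\lambda d_n\le\beta$, as required.

\emph{Step 2. If position $n$ is $\ell$-flat, then position $n+1$ is $\ell/6$-flat.}
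Let $\gamma=\mathbb P(S_n\ge\ell)$ and $t<\ell$. If $A_n(t)\ge u_{n-1}\beta$, then $B_n(t)\le11A_n(t)/(2u_{n-1})$. Otherwise $W_n'>0$ on $[t,\ell]$, so $[t,\ell)$ contains no maximizer and $P_n(t)=\gamma$. In both cases
\[
b_n(t)\le5\gamma\beta+\frac{11}{2u_{n-1}}a_n(t).
\]
Also $Y_n(\ell/6)\ge5\gamma\beta\ell/6$. Integrating the display over $[t,\ell/6]$ gives~\eqref{eq:hyp} with $\ell/6$ in place of $\ell$.

\emph{Step 3. If position $n$ is $\ell$-flat, then $\ell\le40u_{n-1}$.}
Suppose not. For $t\le\ell/2$, \eqref{eq:BA} gives $A_n(t)\ge\beta\ell/2$, and so $W_n'(t)\le-A_n(t)/4<0$. In particular $W_n(\ell/2)\le-\ell A_n(\ell/2)/8$. After $\ell/2$ the function $W_n$ can rise by at most $u_{n-1}A_n(\ell/2)$, again by~\eqref{eq:BA}. So $W_n(s)<0$ for all $s>0$, which contradicts $n<\nm$.

Since $Y_n$ is continuous and $Y_n(0)>0$, \eqref{eq:hyp} holds for some $\ell>0$. The three steps now give $6^{-j}\ell\le40u_{n+j}\le40\cdot22^{-j}u_n$ for all $j\ge0$, which is impossible.
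\end{proof}

\subsection{A family of service distributions}\label{sec:family}

We use services of three kinds: very short ones that end by an age $\sigma$, short ones that end by an age $\tau\gg\sigma$, and long ones. An arrival who is first in line will wait at most $\sigma$, whereas type \textbf{i} customers will wait $\tau$. A long queue therefore has much more time to form behind a type \textbf{i} customer. Seeing one is then strong evidence that the service is younger than $\tau$, and this makes it worth joining.

Fix $V>1$, $0<p<\min\{1/V,1-1/V\}$, an integer $M\ge3$ and $\lambda>0$. Note that $p<1/2$. Put
\begin{gather*}
r=\frac{p+1/V}2,\qquad
\mu=\frac1V\Big[\Big(p+\frac rp\Big)(1-p)^{1-M}-\frac rp+1\Big],\\
\tau=\frac{\log(r/p)}\mu,\qquad \eps=\lambda\tau,\qquad \sigma=\delta\eps\tau .
\end{gather*}
We treat two cases, which differ also in a width $w$:
\begin{enumerate}
\item[(I)] $\eps\le\eps_0$, $\tau\le\eps_0$ and $w=\delta\eps\sigma$;
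\item[(II)] $p\le p_0$, $\eps=p^2$, $\tau\le p$ and $w=\sigma$.
\end{enumerate}
The small constants $\eps_0=\eps_0(V,p)$ and $p_0=p_0(V)$ are chosen first, and then a small $\delta=\delta(V,p)\in(0,1)$. The letter $K$ denotes positive constants that depend only on $V$ and $p$, and not on $\delta$, $M$ or $\lambda$. In both cases we can ensure that
\begin{equation}\label{eq:small}
\eps\le\tfrac p2,\quad \tau\le\tfrac12,\quad \mu\ge2,\quad \sigma\le\tfrac\tau4,\quad \mu\sigma\le\tfrac{p^2}2,\quad Vr<(1-2\eps)(1-\tau).
\end{equation}
The service distribution is defined by
\begin{equation}\label{eq:h}
h(x)=\begin{cases}
H:=\mu+w^{-1}\log(1/r), & \sigma-w\le x<\sigma,\\
\mu, & \text{all other } x<\tau,\\
\eta:=p/(1-I(\tau)), & x\ge\tau .
\end{cases}
\end{equation}
Then $\Fb(x)=re^{-\mu x}$ on $[\sigma,\tau]$, $\Fb(\tau)=p$, $\E[X]=1$ and $p<\eta<1/V$. The distribution is IMRL, because $h\ge2$ and $m\ge1/2$ before $\tau$, and $m$ is constant afterwards. In case (II) it is DFR. The function $\Fb(x)-pe^{-px}$ has integral zero and changes sign once, from plus to minus. Therefore
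\begin{equation}\label{eq:mom}
\E[X^j]\le j!\,p^{1-j},\qquad j\ge1 .
\end{equation}
Also $\kappa\le K/\sigma$. In case (II) this holds since $\kappa=H$. In case (I), $F(t)/I(t)$ equals $\mu$ for $t\le\sigma/2$ and is at most $2/(p\sigma)$ afterwards.

We next solve~\eqref{eq:u}. The recursion $v_0=V$, $v_n=(1-p)v_{n-1}-I(\tau)$ has the decreasing solution
\[
v_n=(1-p)^nV-I(\tau)\,\frac{1-(1-p)^n}{p}.
\]
Since $r-p\le\mu I(\tau)\le r-p+\mu\sigma$, the choice of $\mu$ gives $1+p/2\le\mu v_{M-1}\le1+p$. For $1/\mu<u\le V$, the function $uF-I$ increases strictly before $\tau$ and decreases strictly after it. Hence
\[
T_n=\tau,\quad u_n=v_n\quad(1\le n\le M),\qquad \mu u_M\le1-p^2 .
\]
Write $g_n=u_{n-1}f-\Fb$, so that $W_n'(t)=\int_t^\infty k_n(x,t)g_n(x)\,dx$. We obtain
\begin{equation}\label{eq:g}
\begin{aligned}
g_n&\ge\tfrac p3u_{n-1}f&&\text{on }[0,\tau),\text{ for }n\le M,\\
g_{M+1}&\le-p^2\Fb&&\text{outside }[\sigma-w,\sigma).
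\end{aligned}
\end{equation}
As $u_n=\int_0^\tau g_n$ for $n\le M$, the first line also gives $u_n\ge(p/6)^n$ for these $n$.

Finally, since $u_1\ge(1-p)V-\tau$, small $\eps_0$ and $p_0$ ensure that
\begin{align*}
\theta&:=\log\big[(1-2\eps)u_1\Fb(\sigma-w)\big]\ge\tfrac12\log\big((1-p)V\big)>0,\\
\Delta&:=\log\frac{V}{(1-2\eps)^2(1-\tau)u_1}\in(0,4p].
\end{align*}
Define $s_0$ and $s_1$ by
\[
(1-2\eps)u_1\Fb(s_0)=1,\qquad V\Fb(s_1)=(1-2\eps)(1-\tau).
\]
By $\theta>0$ and~\eqref{eq:small}, $\sigma-w<s_0<s_1<\sigma$. Moreover, $H(s_0-\sigma+w)=\theta$ and $H(s_1-s_0)=\Delta$. Consequently,
\begin{equation}\label{eq:Hs}
Hs_0\ge\frac{\log(1/r)}{2\delta\eps}\ \text{ in case (I)},\qquad Hs_0=\theta\ \text{ in case (II)},
\end{equation}
and $s_0\ge\sigma/K$ in both cases.

\subsection{Customers' best responses}

In this subsection the service distribution is~\eqref{eq:h}. Since $V\eta<1$, we have $W_1'<0$ after $\tau$, so $S_1\le\tau$ in equilibrium. The customer in position $1$ then never waits more than $\tau$ during one service. Thresholds above $\tau$ never come into play, and we identify them with $\tau$.

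The next four lemmas concern any stable profile with the optimal $T_n$ and all $S_n\le\tau$. A \emph{best response} in position $n$ is a maximizer of $W_n$ on $[0,\tau]$. In such a profile $e_n\ge1-\eps$, because a place is vacant if nobody arrived in the last $\tau$ time units. By~\eqref{eq:B} and~\eqref{eq:d},
\begin{equation}\label{eq:flow}
pd_n\le y_{n+1}\quad(n\ge1),\qquad B_{n+1}\le\lambda d_{n-1}\quad(n\ge2).
\end{equation}
Hence $pd_2\le\eps d_1$, and so $d_2\le d_1/2$. Also $y_1\le\eps$ and $pd_1\le y_2\le\eps(y_1+d_1)$, and so $d_1\le\eps$. Thus $1-2\eps\le q_1\le1$, and for $t\le\tau$
\begin{equation}\label{eq:one}
(1-2\eps)\Fb(t)\le\frac{B_1(t)}\lambda\le\Fb(t),\qquad (1-2\eps)(1-\tau)\le\frac{A_1(t)}\lambda\le1 .
\end{equation}

\begin{lem}\label{lem:first}
The best response in position $1$ is unique and lies in $[s_0,s_1]$.
\end{lem}
\begin{proof}
By~\eqref{eq:one}, $W_1'>0$ before $s_0$ and $W_1'<0$ after $s_1$. We have $W_1'(t)=\lambda\int_t^\infty q_1(x-t)g_1(x)\,dx$, and $q_1$ is $\lambda$-Lipschitz apart from a jump of size $d_1$ at $\tau$. So for almost every $t\in[s_0,s_1]$,
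\[
\frac{W_1''(t)}\lambda=-q_1(0)g_1(t)-\int_{(0,\infty)} g_1(t+x)\,dq_1(x)\le-\frac r2(H-1)+\lambda(V+1)+1 .
\]
Since $\sigma(1+\lambda)\le\delta$, we have $H\ge(1+\lambda)\log(1/r)/\delta$. Hence $W_1$ is strictly concave on $[s_0,s_1]$ when $\delta$ is small.
\end{proof}

For $n\ge2$, split $k_n=k_n^{\mathrm i}+k_n^{\mathrm{ii}}$ according to the type of the customer in position $1$. Split the gain from staying beyond $t$ in the same way:
\[
W_n(\tau)-W_n(t)=D_n^{\mathrm i}(t)+D_n^{\mathrm{ii}}(t).
\]
As $k_n^{\mathrm i}(x,t)=0$ for $x\ge\tau$, \eqref{eq:g} shows that $D_n^{\mathrm i}$ has a nonnegative integrand for $n\le M$.

\begin{lem}\label{lem:second}
Suppose that $S_1\in[s_0,s_1]$. Then every best response in position $2$ exceeds $s_0/2$, and for all $t\le\tau$
\[
D_2^{\mathrm{ii}}(t)\ge-3(\lambda/H)^2\Delta^3(1+\Delta/\theta).
\]
\end{lem}
\begin{proof}
For $t\ge s_1$ we have $D_2^{\mathrm{ii}}(t)=0$. For $t<s_1$, the first terms of~\eqref{eq:A} and~\eqref{eq:B} give
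\[
D_2^{\mathrm{ii}}(t)=\lambda\int_t^{s_1}P_1(s)\big(u_1B_1(s)-A_1(s)\big)\Big(\int_0^{s-t}e_2(x)\,dx\Big)ds .
\]
The inner integral lies between $(s-t)/2$ and $s-t$. By~\eqref{eq:one}, for $s\le s_1$,
\[
\frac{u_1B_1(s)-A_1(s)}\lambda\ge\frac{\Fb(s)}{\Fb(s_0)}-1\ge\log\frac{\Fb(s)}{\Fb(s_0)}\ge\min\{H(s_0-s),\theta\}.
\]
Let $z=H(s_0-t)^+$. The range $s<s_0$, where $P_1=1$, contributes at least $(\lambda/H)^2$ times
\[
\frac12\int_0^z(z-y)\min\{y,\theta\}\,dy\ge\frac{z^2\min\{z,\theta\}}{12}.
\]
The range $[s_0,s_1]$ has length $\Delta/H$. Therefore
\[
D_2^{\mathrm{ii}}(t)\ge(\lambda/H)^2\psi(z),\qquad \psi(z)=\frac{z^2\min\{z,\theta\}}{12}-\Delta^2(z+\Delta).
\]
Minimizing separately over $z\le\theta$ and $z\ge\theta$ gives $\psi\ge-3\Delta^3(1+\Delta/\theta)$. Moreover, $\psi(z)>0$ for $z\ge\max\{5\Delta,24\Delta^2/\theta\}$. By~\eqref{eq:Hs} and $\Delta\le4p$, this covers all $z\ge Hs_0/2$, once $\delta$ is small in case (I) or $p_0$ is small in case (II). So $W_2(\tau)>W_2(t)$ for $t\le s_0/2$.
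\end{proof}

\begin{lem}\label{lem:middle}
Let $2\le n\le M$. Suppose that $S_1\in[s_0,s_1]$, $S_2\ge s_0/2$, and $S_j=\tau$ for $2\le j<n$. Then $\tau$ is the only best response in position $n$.
\end{lem}
\begin{proof}
Let $\omega_j=d_j-d_{j+1}$. On $[0,s_0]$ we have $B_1\ge\lambda/V$. By~\eqref{eq:B}, $B_2\ge\lambda^2s_0/(4V)$ on $[0,s_0/2]$. Hence
\begin{equation}\label{eq:omega}
\omega_1\ge\frac{d_1}2\ge\frac{y_2}2\ge\frac{(\lambda s_0)^2}{16V}\ge\frac{(\lambda\sigma)^2}K .
\end{equation}
Consider services that begin with $j$ waiting and receive exactly $n-1-j$ arrivals by age $x-t$. None of these customers leaves before age $\tau$, so
\begin{equation}\label{eq:ker}
k_n^{\mathrm i}(x,t)\ge\frac\lambda2\sum_{j=1}^{n-1}\omega_j\frac{(\lambda(x-t))^{n-1-j}}{(n-1-j)!},\qquad t<x<\tau .
\end{equation}
For $\sigma\le t<\tau$ we therefore have $D_n^{\mathrm i}(t)>0$, while $D_n^{\mathrm{ii}}(t)=0$ because $S_1<\sigma$.

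Now let $t<\sigma$. Keep the term $j=1$, the ages $x\in(\tau/2,\tau)$ and the waiting times in $(\sigma,x)$. This gives
\begin{equation}\label{eq:gain}
D_n^{\mathrm i}(t)\ge\frac{\omega_1}2\,\frac{(\eps/4)^{n-1}}{(n-1)!}\int_{\tau/2}^\tau g_n(x)\,dx .
\end{equation}
Note that $\int_{\tau/2}^\tau f=\sqrt{rp}-p$. It remains to show that $-D_n^{\mathrm{ii}}(t)/D_n^{\mathrm i}(t)<1$.

For $n=2$ we have $g_2\ge f/2$ before $\tau$, since $u_1>1$ and $h\ge2$. By Lemma~\ref{lem:second}, \eqref{eq:omega} and~\eqref{eq:gain}, the ratio is at most
\[
\frac{768\,V\Delta^3(1+\Delta/\theta)}{(Hs_0)^2\,\eps\,(\sqrt{rp}-p)} .
\]
In case (I) this is at most $K\delta^2$, by~\eqref{eq:Hs}. In case (II) we have $\Delta\le4p$, $\eps=p^2$ and $r\ge1/(2V)$, so it is $O(\sqrt p)$ with a constant depending only on $V$. It is thus below $1$ for small $\delta$ and $p_0$.

For $n\ge3$, iterate the first term of~\eqref{eq:A}, starting from $a_1\le\lambda\mathbf 1_{[0,\sigma]}$. This bounds the part of $A_n(s)$ that comes from $k_n^{\mathrm{ii}}$ by $\lambda^n((\sigma-s)^+)^{n-1}/(n-1)!$. So $-D_n^{\mathrm{ii}}(t)\le(\lambda\sigma)^n/n!$. Now use~\eqref{eq:g}, $u_{n-1}\ge(p/6)^{n-1}$, \eqref{eq:omega}, \eqref{eq:gain} and $\lambda\sigma=\delta\eps^2$. The ratio is at most
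\[
K\frac{(\lambda\sigma)^{n-2}}{(p\eps/24)^{n-1}}=\frac{24K}{p\eps}\Big(\frac{24\delta\eps}p\Big)^{n-2}\le\frac{576K\delta}{p^2}<1
\]
for small $\delta$, uniformly in $n$.
\end{proof}

\begin{lem}\label{lem:last}
Suppose that $S_1\in[s_0,s_1]$ and $S_2=\dots=S_M=\tau$. Then every best response in position $M+1$ is at most $\sigma$. If also $S_{M+1}\le\sigma$, the only best response is $0$.
\end{lem}
\begin{proof}
Inequality~\eqref{eq:omega} still holds, and so does~\eqref{eq:ker} with $n=M+1$. By~\eqref{eq:g}, $W_{M+1}'<0$ on $[\sigma,\tau)$, which is the first claim.

Let $S_{M+1}\le\sigma$ and $t<\sigma$, and put
\[
Q=\sum_{j=1}^{M-1}\omega_j\frac{(\eps/4)^{M-j}}{(M-j)!}>0 .
\]
By~\eqref{eq:ker}, $k_{M+1}(x,t)\ge\lambda Q/2$ for $\tau/2<x<\tau$. For $x\le\sigma$, counting the arrivals needed to have $M$ waiting gives
\[
\frac{k_{M+1}(x,t)}\lambda\le d_M+\sum_{j=1}^{M-1}\omega_j\frac{(\lambda\sigma)^{M-j}}{(M-j)!}+\frac{(\lambda\sigma)^M}{M!}.
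\]
Each of the three terms is at most $K\delta Q$. For the first, \eqref{eq:flow} gives $pd_M\le\lambda\sigma d_{M-1}$, so $d_M\le2\lambda\sigma\omega_{M-1}/p$. For the second, use $\lambda\sigma=4\delta\eps\cdot\eps/4$. By~\eqref{eq:omega}, the third is at most $K\eps^{-1}(4\delta\eps)^{M-2}$ times the first term of $Q$, and $M\ge3$.

Since $u_M\le1/\mu\le K\tau$ and $\Fb\ge p$ before $\tau$, \eqref{eq:g} now gives
\[
W_{M+1}'(t)\le\lambda Q\tau\,(K\delta-p^3/4)<0
\]
for small $\delta$.
\end{proof}

\begin{prop}\label{prop:eq}
In cases (I) and (II), a threshold equilibrium exists for the distribution~\eqref{eq:h}. Every threshold equilibrium is pure, with
\[
T_1=\dots=T_M=\tau,\quad S_1\in[s_0,s_1],\quad S_2=\dots=S_M=\tau,\quad S_{M+1}=0,
\]
so that $\nm=M+1$. No customer can gain by deviating from it to any strategy.
\end{prop}
\begin{proof}
The form of the equilibria follows by applying Lemmas~\ref{lem:first}--\ref{lem:last} in order.

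For existence, take the displayed profile with $S_1=s\in[s_0,s_1]$. The numbers waiting at service starts form a finite Markov chain. From every state the service ends with an empty queue with probability at least $pe^{-\eps}$, so the profile is stable and the stationary distribution is unique. Almost surely, a small change in $s$ does not alter the order of the events in a service. Hence the transition probabilities, $d_1$ and each $e_1(x)$ are continuous in $s$. The same then holds for $W_1$ and for its unique maximizer, which lies in $[s_0,s_1]$. This map of $[s_0,s_1]$ into itself has a fixed point. By Lemmas~\ref{lem:middle} and~\ref{lem:last}, the fixed point gives an equilibrium.

Now let a tagged customer use any strategy. Those behind him neither delay him nor know anything more about the service. Once the age reaches $\tau$, leaving is optimal in any position, since $V\eta<1$. After a completion nobody ahead of him abandons before age $\tau$, so by induction his value in position $n$ is $u_n$. Before his first completion he chooses only a threshold, which is covered by $W_n$, and a reaction to an abandonment ahead.

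The first such abandonment either occurs at an age of at least $\tau$, or is started by a type \textbf{ii} customer in position $1$. Tell the tagged customer which it is; this can only help him. In the first case he should leave. In the second he is now in position $1$. He has the same conditional distribution of the age as the customer who left it, because the arrivals since that customer's own are independent of the age. Staying a further time $s$ yields a positive multiple of $W_1(S_1+s)-W_1(S_1)\le0$. So leaving is optimal here too.
\end{proof}

\subsection{Bounds on the maximal length}

For $0<p<1$, let $\mathcal F_p$ be the class of IMRL distributions with a density, mean $1$ and $\E[X^2]\le2/p$. Their squared coefficient of variation is at most $c^2=2/p-1$, and $1/(1-p)=(c^2+1)/(c^2-1)$. We say that $(\lambda,F)$ \emph{forces} the length $N$ if a threshold equilibrium exists and every threshold equilibrium has $\nm=N$.

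\begin{thm}\label{thm:lower}
Let $V>1$ and $0<p<\min\{1/V,1-1/V\}$.
\begin{enumerate}
\item[(a)] Fix $\lambda>0$. For every large $M$ there is $F\in\mathcal F_p$, satisfying~\eqref{eq:mom} and $\kappa=O((1-p)^{-2M})$, such that $(\lambda,F)$ forces the length $M+1$.
\item[(b)] For every large $M$ there are $\lambda$ and $F\in\mathcal F_p$, satisfying~\eqref{eq:mom} and $\lambda,\kappa=O((1-p)^{-M})$, that force the length $M+1$. If $p\le p_0(V)$, then $F$ can be taken DFR.
\item[(c)] Fix $\lambda>0$. For every large $M$ there is a DFR distribution $F$ with mean $1$, not necessarily in $\mathcal F_p$, such that $(\lambda,F)$ forces the length $M+1$.
\end{enumerate}
The implied constants do not depend on $M$.
\end{thm}
\begin{proof}
We apply Proposition~\ref{prop:eq}. For fixed $p$, $\tau$ is of exact order $(1-p)^M$, and $\kappa\le K/(\delta\eps\tau)$.

In (a), $\eps=\lambda\tau\to0$, so case (I) applies for large $M$. In (b), take $\lambda=\eps_0/\tau$ and case (I). For a DFR distribution take $\lambda=p^2/\tau$ and case (II).

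In (c) we vary the parameter $p$ of the construction over $(0,p_1]$, where $p_1=\min\{p_0,\lambda\}$. For large $M$ we have $\lambda\tau<p^2$ at $p=p_1$. As $p\to0$ with $M$ fixed, $\mu$ stays bounded and $\tau\to\infty$. By continuity $\lambda\tau=p^2$ for some $p$. Then $\tau\le p$, and case (II) applies.
\end{proof}

\begin{thm}\label{thm:upper}
Let $V>1$, $0<p<1$, $\lambda>0$ and $F\in\mathcal F_p$. Every threshold equilibrium satisfies
\[
\nm\le3+2V+\frac{\log(V\kappa)}{\log(1/(1-p))}.
\]
\end{thm}
\begin{proof}
By IMRL, for every $t$,
\[
\frac1p\ge\frac{\E[X^2]}2=\int_0^\infty m(x)\Fb(x)\,dx\ge m(t)(1-I(t)).
\]
That is,
\begin{equation}\label{eq:tail}
\Fb(t)\ge p(1-I(t))^2 .
\end{equation}
Let $z=\min\{pu_{n-1},1/2\}$. By~\eqref{eq:dec} and~\eqref{eq:tail},
\begin{equation}\label{eq:drop}
u_{n-1}-u_n\ge z(1-2I(T_n))+I(T_n)\ge\min\{pu_{n-1},1/2\}.
\end{equation}
At most $2V$ steps can lower the value by $1/2$, and each other step multiplies it by at most $1-p$. So $u_j\le V(1-p)^{j-2V}$. If $\nm\ge3$, Lemma~\ref{lem:IR} gives $u_{\nm-2}>0$. By~\eqref{eq:u} this means $\kappa u_{\nm-3}>1$, and the bound follows.
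\end{proof}

For $p<\min\{1/V,1-1/V\}$, Theorem~\ref{thm:lower}(b) attains this bound up to an additive constant. Theorem~\ref{thm:lower}(a) attains half of its leading term at every arrival rate. The next result shows that for $V<3/2$ the critical value of $p$ in Theorem~\ref{thm:lower}(a) is exact. This value, $p=1-1/V$, corresponds to $c^2=(V+1)/(V-1)$.

\begin{thm}\label{thm:crit}
Let $1<V<3/2$ and $1-1/V<p<1$. There is $\lambda_0=\lambda_0(V,p)>0$ such that, for all $\lambda\le\lambda_0$ and $F\in\mathcal F_p$, every threshold equilibrium has $\nm\le2$.
\end{thm}
\noindent See Appendix~\ref{app} for the proof.

\subsection{An example}

Let $V=2$ and $p=0.4$, so that $r=0.45$ and the variance is at most $4$. Fix $\lambda$ and let $M$ be large in case (I). About $55\%$ of the services end near $\sigma$, another $5\%$ end by $\tau$, and the rest have mean close to $2.5$.

An arrival in position $1$ faces a completion rate close to $1$, which drops to about $0.45<1/V$ when he has waited $\sigma$. He leaves at that point. An arrival in position $2$ follows him, because $u_1\approx1.2>1$. In position $3$ the same completion rate would not suffice, because $u_2\approx0.72$. From there on, customers join because the first in line may be of type \textbf{i}, in which case the rate is at least $\mu$. They do so up to position $M$. Without the option to abandon, at most three customers would ever be present.

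\section{Conclusions}\label{sec:concl}

The two threshold sequences of Sherzer and Kerner are indeed finite. For $\nu>1$, however, their length is not controlled by the reward, the load and any bounds of the form~\eqref{eq:mom} with $p$ small enough. Under IMRL and a variance bound it is controlled by $\log\kappa$, and in the range of Theorem~\ref{thm:lower} we found the best constant that holds for all arrival rates. We close with three limitations.
\begin{enumerate}
\item The results concern the maximal length, and in our examples it is reached rarely. Each arrival has nonnegative expected utility and the throughput is at most $1/\bar x$. By Little's law, the time-average number waiting is therefore still at most $\nu$.
\item Statements about all equilibria refer to threshold profiles, with randomization allowed for type \textbf{ii} customers. We have not studied other profiles.
\item Our DFR examples need either a growing load or a growing variance. We do not know whether $\nm$ can be unbounded under DFR when both are fixed. The critical variance for $\nu\ge3/2$ and the best constant at a fixed load also remain open.
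\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm:crit}}\label{app}

\begin{proof}
By~\eqref{eq:drop}, $u_1\le1-\gamma$, where $\gamma=1-V+\min\{pV,1/2\}>0$. Fix $L\ge2$ such that $24Ve^{-(L/2-1)/V}\le\gamma/2$. Below, $o(1)$ refers to $\lambda\to0$, uniformly over $\mathcal F_p$ and over the equilibria.

Suppose that $\nm\ge3$, so that $y_2>0$. Since $u_2\ge0$, we have $I(T_2)\le u_1$, and~\eqref{eq:tail} gives $\Fb(T_2)\ge p\gamma^2$. Hence $d_1\le y_2/(p\gamma^2)$. As $y_2\le\lambda$, also $d_1=o(1)$.

Let $\chi(s)=\int_0^sP_2(t)e_2(s-t)\,dt$. Multiply~\eqref{eq:A} and~\eqref{eq:B}, with $n=2$, by $P_2$ and integrate. The second term of~\eqref{eq:B} contributes at most $\lambda d_1=o(1)y_2$. With Lemma~\ref{lem:IR} we get
\begin{equation}\label{eq:two}
(1-o(1))\,y_2\le\lambda\int_0^\infty b_1\chi,\qquad \lambda\int_0^\infty a_1\chi\le(1-\gamma)y_2 .
\end{equation}
We compare these two integrals. Since $m\ge1$, we have $1-I(s)\ge\max\{\Fb(s),e^{-s}\}$. From~\eqref{eq:A} and $e_1(x)\ge1-\lambda x$, for $s\le L$,
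\[
A_1(s)\ge\lambda(1-d_1)\big(1-I(s)-\lambda/p\big)\ge(1-o(1))\lambda(1-I(s)).
\]
Since $B_1\le\lambda\Fb$, it follows that $b_1\le(1+o(1))a_1$ on $[0,L]$.

For the range $s>L$, let $\zeta=P_1(1)\int_0^1P_2$ and $Z(t)=\int_t^\infty(s-t)b_1(s)\,ds$. Lemma~\ref{lem:IR} gives $Z\le-VZ'$, and $Z(1)\le Va_1(1)\le V\lambda P_1(1)$. Also $\chi(s)\le s\int_0^1P_2$ for $s\ge1$. Therefore
\[
\int_L^\infty b_1\chi\le2Z(L/2)\int_0^1P_2\le2V\lambda\zeta\, e^{-(L/2-1)/V}\le\frac\gamma2\cdot\frac{\lambda\zeta}{12}.
\]
On $[1/2,1]$ we have $\chi\ge\frac12e^{-\lambda}\int_0^1P_2$ and $a_1\ge(1-o(1))\lambda P_1(1)/e$. So $\int a_1\chi\ge\lambda\zeta/12$ for small $\lambda$. Altogether,
\[
\int_0^\infty b_1\chi\le\big(1+\gamma/2+o(1)\big)\int_0^\infty a_1\chi .
\]
By~\eqref{eq:two}, $1\le(1+\gamma/2)(1-\gamma)+o(1)$, which is false for small $\lambda$.
\end{proof}

\end{document}
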